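# Structure-aware reinforcement learning finds the optimal admission thresholds in finite time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server can protect itself from overload by offloading requests once its CPU load passes a threshold. SALMUT (Structure-Aware Learning for Multiple Thresholds) is a low-complexity actor-critic algorithm that learns such thresholds online. For discounted costs, the guarantee stated by Jitani et al. is asymptotic convergence to a stationary point. We prove global optimality in finite time. Suppose that the optimal policy is of threshold type, that it has no ties on the states it visits, and that the learner can always return to its initial state. Below an explicit temperature, the learned thresholds define an exactly optimal policy from some step onward. With learning rates of order $1/n$, this step has an exponential tail. The randomized policy executed at temperature $T$ has excess cost $O(e^{-1/(2T)})$. Neither order can be improved. We need no separation of timescales and no closure of the policy class under policy improvement. With one extra bit of memory, it suffices that some threshold policy is optimal from the initial state.

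## I. Introduction

Mobile edge computing places small servers close to their users. A burst of requests can exhaust such a server, so it must decide which requests to accept and which to send elsewhere. The traffic statistics are rarely known, which makes this a natural problem for reinforcement learning (RL). Threshold policies are attractive here because they are cheap to store and easy for an operator to inspect.

Roy et al. [2] introduced SALMUT, which smooths each threshold by a sigmoid and adjusts it with the help of a critic. They proved asymptotic optimality, without a rate, for an average-reward model with a single queue. Jitani et al. [1] adapted the algorithm to a discounted model whose state contains both the queue length and the CPU load. Their main theorem [1, Theorem 2] states that the algorithm converges almost surely and that the gradient of the cost tends to zero. A stationary point, however, can be far from optimal (Example 2).

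Existing global guarantees for threshold actors use additional structure. Bhandari and Russo [3] assume that the policy class is closed, or nearly closed, under policy improvement. Jali et al. [4] use this to show that sigmoid thresholds are approximately optimal for a two-server routing problem; with more servers they obtain stationarity. Bäuerle and Döttling [5] prove a Polyak–Łojasiewicz–Kurdyka inequality for a finite-horizon storage model. DeWeese and Qu [6] address the local optima of restricted classes by changing the gradient.

Last-iterate rates are known when the actor can adjust every state separately. Examples are the $\tilde O(\epsilon^{-2})$ sample complexity of [7] and the almost sure value gap $O(n^{-1}\log n)$ of [8]. These do not cover SALMUT, in which one parameter serves all CPU loads and the loads push it in opposite directions.

This paper makes the following contributions.

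- We prove a finite-time, last-iterate bound under which the thresholds of SALMUT are exactly and globally optimal (Theorem 1). The two learning rates may have any ratio.
- We deduce an exponential tail for the identification time, a guarantee for constant learning rates, and convergence to the optimal cost under a model-independent cooling schedule (Corollary 1).
- We show that threshold structure can fail on states that an optimal server never visits (Example 1). A variant with a one-bit gate has the same guarantees in such cases.
- We bound the long-run loss at every temperature, with ties allowed (Theorem 2), and give matching lower bounds (Proposition 2).

Sec. II presents the model and Sec. III its dynamic program. Sec. IV contains the algorithm and the main results. Sec. V gives examples and lower bounds, and Sec. VI discusses limitations. The longer proofs are in the appendices.

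## II. Model and Problem Formulation

### A. System model

We use the discrete-time model of [1]. The state $s=(x,\ell)$ consists of a queue length $x\in\{0,\dots,\mathsf X\}$ and a CPU load $\ell\in\{0,\dots,\mathsf L\}$. Action $a=0$ accepts a request and $a=1$ offloads it. The server has $k$ cores of rate $\mu$, and the arrival rate is $\lambda$. Let $\delta(x)=\lambda/(\lambda+\min\{x,k\}\mu)$, and let $r\ge1$ be a resource demand with law $P$.

With probability $\delta(x)$ the next event is an arrival. The state then moves to $(\min\{x+1,\mathsf X\},\min\{\ell+r,\mathsf L\})$ if $a=0$, and is unchanged if $a=1$. Otherwise a departure moves it to $([x-1]^+,[\ell-r]^+)$. The per-step cost is
$$\rho(s,a)=h[x-k]^++c(\ell)+p(\ell)\,a ,$$
and the discount factor is $\beta\in(0,1)$.

### B. Solution framework

Our results hold for any cost $\rho$ and any transition kernel $\kappa(s'|s,a)$ on these states and actions. We allow $\sum_{s'}\kappa(s'|s,a)<1$, in which case the missing mass leads to a terminal state of value zero.

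As in [1], performance is measured from a fixed initial state $s_0=(x_0,\ell_0)$. Let $\mathcal S$ be the set of states reachable from $s_0$, and let $M=\max\{1,\max|\rho|/(1-\beta)\}$.

## III. Dynamic Programming and the Optimal Policy

The optimal value functions satisfy
$$Q^*(s,a)=\rho(s,a)+\beta\sum_{s'}\kappa(s'|s,a)V^*(s'),\qquad V^*(s)=\min_aQ^*(s,a).$$
Put $\Delta^*(s)=Q^*(s,0)-Q^*(s,1)$, so that accepting is optimal when $\Delta^*(s)\le0$. Let $\mathcal S^*\subseteq\mathcal S$ be the set of states reachable from $s_0$ by optimal actions. Define
$$\Delta_{\min}=\min_{\mathcal S^*}|\Delta^*|,\qquad \Delta_{\max}=\max_{\mathcal S}|\Delta^*|\le 2M .$$

We will use the performance difference identity [9]. For stationary policies $\pi$ and $\pi'$,
$$V_\pi(s_0)-V_{\pi'}(s_0)=\mathbb E_\pi\sum_{t\ge0}\beta^t\bigl[Q_{\pi'}(s_t,a_t)-V_{\pi'}(s_t)\bigr].\tag{1}$$

## IV. Structure-Aware Reinforcement Learning

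### A. Structure of the optimal policy

Let $\mathcal U$ be either $\mathcal S$ or $\mathcal S^*$. We consider two assumptions.

**(A1) Thresholds on $\mathcal U$.** There is $\tau^*\in\{-\frac12,\frac12,\dots,\mathsf L+\frac12\}^{\mathsf X+1}$ such that $(\ell-\tau^*(x))\Delta^*(x,\ell)\ge0$ for all $(x,\ell)\in\mathcal U$.

**(A2) No ties on $\mathcal S^*$.** $\Delta_{\min}>0$. We write $\pi^*(s)$ for the unique optimal action at $s\in\mathcal S^*$.

For $\mathcal U=\mathcal S$, (A1) is the structure asserted in [1, Proposition 2]. For $\mathcal U=\mathcal S^*$, and given (A2), it says exactly that some threshold policy is optimal from $s_0$. No learner of thresholds can be optimal without it.

The dynamic program printed in [1, Theorem 1] has no continuation term for an offloaded arrival, so it describes a process that terminates at that event. For this process the argument of [1] gives the following.

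**Proposition 1.** *Suppose that offloading an arrival terminates the process, that $c$ and $c+p$ are nondecreasing, and that $p$ is nonincreasing. Then (A1) holds with $\mathcal U=\mathcal S$.*

*Proof.* Value iteration preserves monotonicity in $\ell$, so $V^*$ is nondecreasing in $\ell$. Hence so is
$$\Delta^*(x,\ell)=\beta\delta(x)\sum_rP(r)V^*(\min\{x+1,\mathsf X\},\min\{\ell+r,\mathsf L\})-p(\ell).\qquad\blacksquare$$

For the non-terminating kernel of Sec. II-A, (A1) can fail on $\mathcal S$ and still hold on $\mathcal S^*$ (Example 1). We therefore treat both cases.

### B. The SALMUT algorithm

Let $\sigma(u)=1/(1+e^{-u})$ and $I=[-\frac12,\mathsf L+\frac12]$. A vector $\tau\in I^{\mathsf X+1}$ defines two policies. The *hard* policy accepts if and only if $\ell\le\tau(x)$. The *soft* policy at temperature $T$ accepts with probability
$$f_T(\tau(x),\ell)=\sigma\bigl((\tau(x)-\ell)/T\bigr).$$
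Let $J_T(\tau)$ be the cost of the soft policy from $s_0$, and let $\nabla f_T$ be the derivative of $f_T$ in its first argument.

The algorithm starts at $s_0$ with any $\tau_0\in I^{\mathsf X+1}$ and any $Q_0$ with $\|Q_0\|_\infty\le M$. At step $n$, in state $s_n=(x_n,\ell_n)$, it draws $a_n$ from the soft policy $\pi_n$ with parameters $\tau_n$ and $T_n$. It observes the cost and a successor $s'_n\sim\kappa(\cdot|s_n,a_n)$, and updates two entries:
$$Q_{n+1}(s_n,a_n)=(1-b^1_n)Q_n(s_n,a_n)+b^1_n\bigl[\rho(s_n,a_n)+\beta\min_aQ_n(s_n',a)\bigr],\tag{2}$$
$$\tau_{n+1}(x_n)=\operatorname{Proj}_I\bigl[\tau_n(x_n)-b^2_n\,z_n\,\Delta_n(s_n)\,\nabla f_{T_n}(\tau_n(x_n),\ell_n)\bigr].\tag{3}$$
Here $\Delta_n(s)=Q_n(s,0)-Q_n(s,1)$. The temperatures are deterministic. The learning rates $b^1_n,b^2_n\in(0,1]$ are deterministic and nonincreasing, and we write $\underline b_n$ and $\bar b_n$ for their minimum and maximum. By induction, $\|Q_n\|_\infty\le M$.

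The gate $z_n\in\{0,1\}$ distinguishes two versions.

- **SALMUT** has $z_n=1$ for all $n$. For this version we set $\mathcal U=\mathcal S$.
- **Gated SALMUT** has $z_n=1$ if and only if either $s_n=s_0$, or $z_{n-1}=1$ and $a_{n-1}$ minimizes $Q_{n-1}(s_{n-1},\cdot)$. For this version we set $\mathcal U=\mathcal S^*$.

The next state is $s_{n+1}=s'_n$, except that it is reset to $s_0$ after termination or, independently, with probability $\zeta\in[0,1)$. The choice $\zeta=0$ gives a single trajectory. The choice $\zeta=1-\beta$ samples the discounted occupancy measure used in the gradient formula of [1]. Let $\hat\kappa$ be the resulting kernel and $\kappa_{\min}$ its smallest positive entry.

**(A3) Return.** Under $\hat\kappa$ and every deterministic stationary policy, $s_0$ is accessible from every state of $\mathcal S$. If $\tau^*(x_0)=\mathsf L+\frac12$, this is required only of policies that accept whenever $x=x_0$.

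This is automatic when $\zeta>0$. For the queue of Sec. II-A with $\zeta=0$, it holds if $s_0=(0,0)$, $\mathsf X\ge1$, $\tau^*(0)=\mathsf L+\frac12$, and $P$ charges two values $r_1<r_2$. Indeed, departures empty the queue under either action. Any remaining load is then lowered by accepting $r_1$ and releasing $r_2$.

**Remark 1.** With $z_n=1$ and $T_n=T$, (2)–(3) are the updates of [1], up to two details. We use the descent sign analyzed in [1, Appendix C], although the update there is printed with a plus sign. We also widen $[0,\mathsf L]$ to $I$, so that "always accept" and "always offload" can be approximated. The proof of Theorem 1 applies unchanged to $[0,\mathsf L]$ when that interval contains every $\tau^*(x)$.

### C. Global convergence

Choose $d\ge1$ so that the following paths can all be taken of length at most $d$: the paths in (A3), the paths from $s_0$ to each state of $\mathcal S$, and the $\pi^*$-paths from $s_0$ to each state of $\mathcal S^*$. The value $d=|\mathcal S|$ always works. Define
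$$q(\phi)=\frac{(\phi\,\kappa_{\min})^{2d+1}}{|\mathcal S|},\qquad K=\sqrt{\frac{8\Delta_{\max}}{q(1/2)\,\Delta_{\min}}},\qquad T^*=\frac1{2\log(2K)}<1 .$$

**Theorem 1.** *Consider either version of the algorithm under (A1)–(A3). There is a constant $A$, depending only on the model and $\zeta$, with the following property. Let $0<T<T^*$ and $\varepsilon=e^{-A/T}$. Let $m\le n\le N$, where $N=\infty$ is allowed, satisfy*
$$\sum_{j=m}^{n-1}\underline b_j\ge\frac1\varepsilon,\qquad \Bigl|\frac1{T_j}-\frac1T\Bigr|\le\varepsilon\quad(m\le j\le N).$$
*Given any history up to step $m$, with probability at least*
$$1-36|\mathcal S|^2\sum_{j=m}^N e^{-2\varepsilon^2/\bar b_j},\tag{4}$$
*both statements below hold at every step $j\in[n,N]$.*

1. *The hard policy of $\tau_j$ is exactly optimal from $s_0$. More precisely, for all $(x,\ell)\in\mathcal S^*$,*
$$\operatorname{sgn}(\Delta^*(x,\ell))\,\bigl(\ell-\tau_j(x)\bigr)\ge\tfrac12-T\log(2K)>0.\tag{5}$$
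2. *The soft policy satisfies*
$$J_{T_j}(\tau_j)-V^*(s_0)\le\frac{8KM}{1-\beta}\,e^{-1/(2T)}.\tag{6}$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *Assume (A1)–(A3).*

*(a) Let $T_n=T<T^*$, $\sum_n\underline b_n=\infty$ and $\bar b_n\log n\to0$. Then the first step $N^*$ from which (5) and (6) hold forever is almost surely finite. If $b^i_n=c_i(n+1)^{-\omega_i}$ with $c_i,\omega_i\in(0,1]$, there are $C,C'>0$ such that*
$$\mathbb P(N^*>n)\le C\exp\bigl(-C'n^{\min\{\omega_1,\omega_2\}}\bigr).$$

*(b) Take these polynomial learning rates with $\omega_1,\omega_2<1$, and let $T_n=1/\sqrt{\log(n+3)}$. Almost surely, the hard policy is optimal from $s_0$ for all large $n$, and*
$$J_{T_n}(\tau_n)\to V^*(s_0),\qquad \nabla J_{T_n}(\tau_n)\to0 .$$

*(c) Let $T_n=T<T^*$ and $b^1_n=b^2_n=b$. At each step $n\ge1/(\varepsilon b)$, (5) and (6) hold except with probability at most $36|\mathcal S|^2\bigl(2+1/(\varepsilon b)\bigr)e^{-2\varepsilon^2/b}$.*

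*Proof.* See Appendix B. ∎

Part (a) covers all nonincreasing learning rates admitted in [1], since a nonincreasing square-summable sequence is $o(n^{-1/2})$. Part (c) is uniform in the initial condition. It therefore also bounds the recovery time after a change in $\lambda$, provided the new model satisfies the assumptions.

The next result needs neither a low temperature nor (A2). Define the loss of the soft policy at $s=(x,\ell)$ by
$$G(s,\tau)=f_T(\tau(x),\ell)\,Q^*(s,0)+\bigl(1-f_T(\tau(x),\ell)\bigr)Q^*(s,1)-V^*(s).$$
By (1), the expected discounted sum of these losses is $J_T(\tau)-V^*(s_0)$.

**Theorem 2.** *Run SALMUT at any fixed $T>0$. Suppose that, under $\hat\kappa$, some sequence of actions can lead from each state of $\mathcal S$ to $s_0$. Suppose also that $\sum_nb^1_n=\infty$, $\bar b_n\log n\to0$ and $nb^2_n\to\infty$. Then $Q_n\to Q^*$ on $\mathcal S$ almost surely. For every $\tau^\circ\in I^{\mathsf X+1}$, almost surely,*
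$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\bigl[G(s_n,\tau_n)-G(s_n,\tau^\circ)-\chi(s_n)\bigr]\le0,$$
*where $\chi(x,\ell)=\bigl[-\Delta^*(x,\ell)\sinh\bigl((\ell-\tau^\circ(x))/T\bigr)\bigr]^+$. In particular, under (A1) with $\mathcal U=\mathcal S$,*
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}G(s_n,\tau_n)\le\frac{\Delta_{\max}}{1+e^{1/(2T)}}.\tag{7}$$

*Proof.* See Appendix C. ∎

**Remark 2.** The proof in [1] identifies the limit of the critic with the action-value function of the current policy. Because (2) contains a minimum, the limit is in fact $Q^*$. The actor therefore does not follow $\nabla J_T$, and this is what lets it leave poor stationary points.

At a fixed temperature, the conclusion $\nabla J_T(\tau_n)\to0$ can fail. If $h=0$, $c\equiv0$, $p\equiv1$ and $\beta<\frac12$, then $Q_\pi(s,0)-Q_\pi(s,1)\le-1+\beta/(1-\beta)<0$ for every $\pi$. So $\partial J_T/\partial\tau(x_0)$ is negative on the whole compact parameter set. Corollary 1(b) restores this conclusion and adds global optimality.

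**Remark 3.** Several ingredients have precedents. The gate adapts the rule by which Watkins [10] cuts eligibility traces after a non-greedy action. Lemma 3 follows the epoch argument for Q-learning [11], [12]. Actors driven by optimal action values appear in [13]. Theorem 2 treats the actor as a no-regret cost-sensitive classifier, in the spirit of [14], and benign behavior of the sigmoid loss is known for halfspaces [15].

The main new step is Lemma 4. It shows that competing loads can raise the odds of a wrong action only at a rate proportional to $e^{-1/T}$, however often they are visited.

## V. Examples and Lower Bounds

**Example 1 (thresholds only on $\mathcal S^*$).** In Sec. II-A take $\mathsf X=1$, $\mathsf L\ge2$, $s_0=(0,0)$, $r\equiv1$ and $\delta(1)>\frac34$. Let $h=0$, $c(\ell)=\mathbf 1\{\ell=\mathsf L\}$, $p\equiv\frac18$ and $\beta=\frac14$. Costs are nonnegative, and comparison with "always accept" gives $c(\ell)\le V^*(x,\ell)\le c(\ell)+\frac13$. Moreover,
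$$\Delta^*(x,\ell)=\tfrac14\delta(x)\bigl[V^*(1,\min\{\ell+1,\mathsf L\})-V^*(x,\ell)\bigr]-\tfrac18 .$$
The bracket is at least $\frac23$ for $\ell=\mathsf L-1$ and at most $\frac13$ otherwise. So it is strictly optimal to offload at load $\mathsf L-1$ and to accept at every other load, including $\mathsf L$.

Thus (A1) fails on $\mathcal S$, although $c$ and $c+p$ are nondecreasing. The optimal policy never reaches load $\mathsf L$, so (A1) holds on $\mathcal S^*$. Theorem 1 applies to gated SALMUT with any $\zeta>0$.

**Example 2 (a poor local minimum).** Let $\mathsf X=0$, $\mathsf L=2$ and $\ell_0=0$. Accepting at $\ell<2$ costs nothing and leads to $\ell+1$. Every other choice terminates. Offloading costs $1,0,1$ at $\ell=0,1,2$, and accepting at $\ell=2$ costs $-1$. Then (A1)–(A3) hold and $V^*(s_0)=-\beta^2$. With $f_\ell=f_T(\tau,\ell)$,
$$J_T(\tau)=1-f_0+\beta^2f_0f_1(1-2f_2).$$
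As $T\to0$, the values at $\tau=0,\frac12,1$ tend to $\frac12,0,\beta^2/2$. For every small $T$ there is therefore a local minimum in $(0,1)$, where $J_T\ge0$. Its excess cost is at least $\beta^2$. Hence stationarity, or even local optimality, does not imply (6).

**Proposition 2.**

*(a) Assume (A2). Suppose that $\mathcal S^*$ contains $(x,\ell)$ and $(x,\ell+1)$ with $\Delta^*(x,\ell)<0<\Delta^*(x,\ell+1)$. Then there is $C>0$ such that $J_T(\tau)-V^*(s_0)\ge Ce^{-1/(2T)}$ for all $T$ and $\tau$.*

*(b) Consider two models with the same costs, the same possible transitions, and different unique optimal actions at $s_0$. There is $C<\infty$ such that, for every $n$, any learner that outputs a deterministic policy after $n$ steps is suboptimal with probability at least $\frac12e^{-Cn}$ in one of the models.*

*(c) There is a model in which (7) is an equality for every $T$.*

*Proof.* See Appendix D. ∎

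By (a), on every such model the excess cost in (6) is within a factor independent of $T$ of the smallest excess cost of any soft policy. By (b), the exponential tail for $\omega_1=\omega_2=1$ has the best possible order in $n$.

## VI. Conclusion and Limitations

Under (A1)–(A3), SALMUT identifies a globally optimal admission policy in finite time, whatever the ratio of its learning rates. A one-bit gate reduces the structural assumption to the existence of a threshold policy that is optimal from the initial state.

The constants are conservative, and the waiting time $1/\varepsilon$ is exponential in $1/T$. Some dependence of this kind is inherent in (3), since a load at distance at least one from the threshold moves it by at most $2Mb^2_ne^{-1/T}/T$. In the presence of ties we obtain only the averaged guarantee of Theorem 2. We also do not claim that $\tau_n$ converges to a point: Theorem 1 shows that it enters and stays in the set of optimal thresholds.

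## Appendix A. Proof of Theorem 1

We first construct an event on which all sampling noise is small. On this event the argument is deterministic. The critic becomes accurate, and the actor then corrects the states of $\mathcal S^*$ in order of their distance from $s_0$. Lemmas 1–3 hold for any $\varepsilon\in(0,1)$ and any temperatures. Norms are taken over $\mathcal S\times\{0,1\}$.

### A. Sampling noise

Let $b$ be either $b^1$ or $b^2$. Let $w$ be either the constant sequence $1$ or the gate $z$. For $s,s'\in\mathcal S$ and $a\in\{0,1\}$, consider the following pairs of sequences.

| Type | $\alpha_j$ | $\xi_j$ |
|---|---|---|
| (i) | $b_jw_j\mathbf 1\{s_j=s\}$ | $\mathbf 1\{a_j=a\}-\pi_j(a\mid s_j)$ |
| (ii) | $b_jw_j\mathbf 1\{s_j=s,a_j=a\}$ | $\mathbf 1\{s_{j+1}=s'\}-\hat\kappa(s'\mid s_j,a_j)$ |
| (iii) | $b^1_j\mathbf 1\{s_j=s,a_j=a\}$ | $\bigl(V^*(s'_j)-\mathbb E[V^*(s'_j)\mid s_j,a_j]\bigr)/(2M)$ |

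There are at most $18|\mathcal S|^2$ pairs. Let $\mathcal G$ be the event that every pair satisfies
$$\Bigl|\sum_{j=u}^{v-1}\alpha_j\xi_j\Bigr|\le\varepsilon\Bigl(1+\sum_{j=u}^{v-1}\alpha_j\Bigr)\qquad\text{for all integers }m\le u<v\le N.\tag{8}$$

**Lemma 1.** *Given the history up to step $m$, the probability of $\mathcal G$ is at least (4).*

*Proof.* In each pair, $|\xi_j|\le1$ and $\xi_j$ has conditional mean zero given the past, which determines $\alpha_j$. For types (ii) and (iii) the past includes $a_j$.

Fix $u$ and put $t=2\varepsilon/\bar b_u$. For $j\ge u$ we have $t^2\alpha_j^2/2\le t\varepsilon\alpha_j$. By Hoeffding's lemma, $\exp\bigl(t\sum_{j=u}^{v-1}(\pm\alpha_j\xi_j-\varepsilon\alpha_j)\bigr)$ is a supermartingale in $v$. By Ville's inequality it ever exceeds $e^{t\varepsilon}$ with probability at most $e^{-2\varepsilon^2/\bar b_u}$. Sum over $u$, the two signs and all pairs. ∎

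From now on we work on $\mathcal G$ and assume $\bar b_m\le\varepsilon$. If $\bar b_m>\varepsilon$, then (4) is negative and there is nothing to prove.

### B. Visit counts

For $m\le u<v\le N$ and $b\in\{b^1,b^2\}$, put
$$B=\sum_{j=u}^{v-1}b_j,\qquad R=\varepsilon(1+B),\qquad H_w(s,a)=\sum_{j=u}^{v-1}b_jw_j\mathbf 1\{s_j=s,a_j=a\},$$
and let $H_w(s)=H_w(s,0)+H_w(s,1)$.

**Lemma 2.**

*(a) If all action probabilities are at least $\phi$ on $[u,v)$, then $H_1(s,a)\ge q(\phi)B-7dR$ for all $s\in\mathcal S$ and all $a$.*

*(b) Let $s\in\mathcal S^*$ and fix a shortest $\pi^*$-path from $s_0$ to $s$. Suppose that, throughout $[u,v)$, at each state preceding $s$ on this path the optimal action minimizes $Q_j$ and has probability at least $\frac12$. If $\tau^*(x_0)=\mathsf L+\frac12$, suppose also that acceptance has probability at least $\frac12$ at all states with $x=x_0$. Then $H_z(s)\ge q(1/2)B-7dR$.*

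*Proof.* If $\pi_j(a|s)\ge\phi$ on $[u,v)$, then (8) for type (i) gives
$$H_w(s,a)\ge\phi H_w(s)-R.\tag{9}$$
Since $b$ is nonincreasing, every sequence $y_j\in[0,1]$ satisfies $\sum_{j=u}^{v-1}b_jy_{j+1}\le\sum_{j=u}^{v-1}b_jy_j+b_u$. Apply this to $y_j=w_j\mathbf 1\{s_j=s'\}$ and use (8) for type (ii). As $b_u\le R$, we get
$$H_w(s')\ge\hat\kappa(s'|s,a)H_w(s,a)-2R.\tag{10}$$
This always holds for $w=1$. It holds for $w=z$ when $a$ minimizes $Q_j(s,\cdot)$ on $[u,v)$, because such a transition keeps an open gate open.

For (a), some state has $H_1\ge B/|\mathcal S|$. Follow a path of length at most $2d$ from that state through $s_0$ to $s$. By (9) and (10), each edge multiplies the lower bound by $\phi\kappa_{\min}$ and subtracts at most $3R$. One more use of (9) gives the claim.

For (b), let $g(s')$ be an action that maximizes $H_1(s',\cdot)$. If $\tau^*(x_0)=\mathsf L+\frac12$, let $g$ instead accept at all states with $x=x_0$. In either case $H_1(s',g(s'))\ge\frac12H_1(s')-R$ for all $s'$.

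By (A3), a $g$-path of length at most $d$ leads from the state with the largest $H_1$ to $s_0$. The gate is always open at $s_0$, so $H_z(s_0)=H_1(s_0)$. Continue along the $\pi^*$-path using (9) and (10) with $w=z$ and $\phi=\frac12$. ∎

### C. The critic

**Lemma 3.** *Suppose that all action probabilities are at least $\phi$ on $[m,N]$, and that $14d\varepsilon\le q(\phi)$. Let*
$$\Theta_1=\frac4{q(\phi)}\Bigl\lceil\frac{2\log(1/\varepsilon)}{1-\beta}\Bigr\rceil .$$
*Then, for all $v\le N$ with $\sum_{j=m}^{v-1}b^1_j\ge\Theta_1$,*
$$\|Q_v-Q^*\|_\infty\le\frac{10M\varepsilon}{1-\beta}.\tag{11}$$

*Proof.* By Lemma 2(a),
$$H_1(s,a)\ge q(\phi)(B-1)/2\ge1\qquad\text{whenever }B\ge3/q(\phi).\tag{12}$$
Suppose that $\|Q_j-Q^*\|_\infty\le E$ on $[u,N]$, and take $v\le N$ with $\sum_{j=u}^{v-1}b^1_j\ge3/q(\phi)$. Fix $(s,a)$, let $(\alpha_j,\xi_j)$ be its pair of type (iii), and put $\gamma_j=\prod_{i=j+1}^{v-1}(1-\alpha_i)$. Unrolling (2), with sums over $u\le j<v$, gives
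$$(Q_v-Q^*)(s,a)=\gamma_{u-1}(Q_u-Q^*)(s,a)+\beta\sum_j\gamma_j\alpha_j\bigl[\min_{a'}Q_j(s_j',a')-V^*(s'_j)\bigr]+2M\beta\sum_j\gamma_j\alpha_j\xi_j .$$
Here $\sum_j\gamma_j\alpha_j=1-\gamma_{u-1}$, and $\gamma_{u-1}\le e^{-1}<\frac12$ by (12).

The sequence $\gamma_j$ is nonnegative, nondecreasing, and ends at $\gamma_{v-1}=1$. It is therefore a convex combination of indicators of intervals $[i,v)$. So (8) gives $|\sum_j\gamma_j\alpha_j\xi_j|\le\varepsilon(1+\sum_j\gamma_j\alpha_j)\le2\varepsilon$. Hence
$$\|Q_v-Q^*\|_\infty\le\tfrac{1+\beta}2E+4M\varepsilon .$$
Start from $u=m$ and $E=2M$, and iterate $\lceil2\log(1/\varepsilon)/(1-\beta)\rceil$ times. Each iteration uses a total learning rate of at most $4/q(\phi)$. The final bound is at most $2M\varepsilon+8M\varepsilon/(1-\beta)$. ∎

### D. The actor

Fix $T<T^*$ and set
$$\eta=e^{-1/(2T)},\qquad\theta=e^{-(\mathsf L+1)/T},\qquad\phi=\frac\theta2,\qquad\nu=\frac{\Delta_{\min}\,\eta\,\theta\,q(\phi)}4,$$
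$$\Theta_2=\frac4{\nu\theta},\qquad\varepsilon_1=\frac{8M^2\varepsilon}{(1-\beta)T^2\theta}.$$
Then $2K\eta<1$. We choose $A$ so that $\varepsilon=e^{-A/T}$ satisfies
$$\begin{gathered}(2\mathsf L+1)\varepsilon\le1,\qquad14d\varepsilon\le q(\phi),\qquad5M\varepsilon\le T^2,\qquad20M\varepsilon<(1-\beta)\Delta_{\min},\\ \varepsilon_1+7dM\varepsilon\le\tfrac12\min\{\nu,T^2\eta\},\qquad2(\Theta_1+1)+(d+2)(\Theta_2+1)\le1/\varepsilon .\end{gathered}\tag{13}$$
One $A$ works for all $T<T^*$. Indeed, since $T<1$, the model constants above and each of $1/T$, $1/\eta$, $1/\theta$, $1/q(\phi)$ and $1/\nu$ are at most $e^{A'/T}$ for some model constant $A'$. Also, $\Theta_1$ depends on $\varepsilon$ only through $\log(1/\varepsilon)$.

On $[m,N]$ we have $|\tau_j(x)-\ell|/T_j\le(\mathsf L+1)/T$. So all action probabilities are at least $\phi$, and Lemma 3 applies.

For $s=(x,\ell)$, define
$$\varsigma=\operatorname{sgn}(\ell-\tau^*(x)),\qquad o_j(s)=\exp\bigl(\varsigma\,(\tau_j(x)-\ell)/T\bigr)\le1/\theta .$$
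These are the odds, at temperature $T$, of deviating at $s$ from the hard policy of $\tau^*$. If $o_j(s)\le1$, then $\pi_j$ follows that policy at $s$ with probability at least $\frac12$.

**Lemma 4.** *Suppose that on $[u_0,N]$, where $u_0\ge m$, the bound (11) holds and $z_j=1$ implies $s_j\in\mathcal U$. Let $s=(x,\ell)$ satisfy one of the following.*

- *Case 1: $s\in\mathcal S^*$, and $H_z(s)\ge q(1/2)B-7dR$ for $b=b^2$ on every subinterval of $[u_0,N]$.*
- *Case 2: $x=x_0$ and $\tau^*(x_0)=\mathsf L+\frac12$.*

*Then $o_v(s)\le2K\eta$ for all $v\le N$ with $\sum_{j=u_0}^{v-1}b^2_j\ge\Theta_2$.*

*Proof.* Write $b_j=b^2_j$ and $o_j=o_j(s)$, and put
$$D_j=z_j\mathbf 1\{x_j=x\}\,\varsigma\,\Delta^*(s_j)\;o_j\,\sigma'\bigl((\tau_j(x)-\ell_j)/T\bigr).$$
We use the bounds $\frac14e^{-|u|}\le\sigma'(u)\le\min\{\frac14,e^{-|u|}\}$ and $|\sigma''|\le\sigma'$.

*Step 1: one update.* Before projection, (3) multiplies $o_j$ by $e^{-y_j}$, where
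$$y_j=\frac{\varsigma\, b_jz_j}{T}\mathbf 1\{x_j=x\}\,\Delta_j(s_j)\nabla f_{T_j}(\tau_j(x),\ell_j),\qquad|y_j|\le\frac{b_jM}{T^2}\le\frac15 .$$
Projection cannot lengthen the step, so $o_{j+1}\le\frac54o_j$.

The derivative of $t\mapsto t\sigma'(tu)$ is at most $(1+|tu|)e^{-|tu|}\le1$ in absolute value. Hence $|\nabla f_{T_j}-\nabla f_T|\le\varepsilon$. Together with (11), this gives
$$\Bigl|o_jy_j-\frac{b_jD_j}{T^2}\Bigr|\le\frac{b_j}{T\theta}\Bigl(2M\varepsilon+\frac{5M\varepsilon}{(1-\beta)T}\Bigr)\le\frac{b_j}{T^2}\cdot\frac{7M\varepsilon}{(1-\beta)\theta}.$$
Also $o_jy_j^2\le b_j\varepsilon M^2/(T^4\theta)$.

If the projection increases the odds, it places the threshold at an endpoint of $I$ where $o_{j+1}\le\eta$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we conclude that
$$o_{j+1}-o_j\le-\frac{b_j}{T^2}(D_j-\varepsilon_1)\qquad\text{whenever }o_{j+1}>\eta.\tag{14}$$

*Step 2: the drift.* Suppose that $o_j\ge K\eta$ throughout $[u,v]\subseteq[u_0,N]$. We claim that
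$$\sum_{j=u}^{v-1}b_jD_j\ge\nu B-7dMR.\tag{15}$$
Only steps with $z_j=1$ and $x_j=x$ contribute. At such a step, if $\ell_j$ and $\ell$ lie on the same side of $\tau^*(x)$, then $D_j\ge0$ by (A1). If they lie on opposite sides, then $\varsigma(\ell-\ell_j)\ge1$, and
$$o_j\,\sigma'\bigl((\tau_j(x)-\ell_j)/T\bigr)\le o_j\,e^{-\varsigma(\tau_j(x)-\ell_j)/T}=e^{-\varsigma(\ell-\ell_j)/T}\le\eta^2 .$$
So $D_j\ge-\Delta_{\max}\eta^2$ at every step.

In Case 1, a step with $s_j=s$ and $z_j=1$ has
$$D_j=|\Delta^*(s)|\Bigl(\frac{o_j}{1+o_j}\Bigr)^2\ge\frac{\Delta_{\min}K^2\eta^2}4=\frac{2\Delta_{\max}\eta^2}{q(1/2)}.$$
This last quantity is at most $M$, because $K\eta<\frac12$. The bound on $H_z(s)$ then gives $\sum_jb_jD_j\ge2\Delta_{\max}\eta^2B-7dMR-\Delta_{\max}\eta^2B$. This implies (15), since $\nu\le\Delta_{\max}\eta^2$.

In Case 2 there is no load on the opposite side, so every $D_j$ is nonnegative. A step with $s_j=s_0$ has $z_j=1$ and $D_j\ge\Delta_{\min}\eta\theta/4$. This lower bound is at most $M$, and Lemma 2(a) applied to $s_0$ gives (15).

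*Step 3: entering and staying.* By (13)–(15) and $T<1$, every interval as in Step 2 satisfies
$$o_v-o_u\le-\nu B/2+\eta/2.\tag{16}$$
Let $v$ be as in the statement. If $o_j\ge K\eta$ on all of $[u_0,v]$, then (16) gives $o_v\le1/\theta-2/\theta+\frac12<0$, which is impossible.

So either $o_v<K\eta$, or there is $u\in(u_0,v]$ with $o_{u-1}<K\eta$ and $o_j\ge K\eta$ on $[u,v]$. In the second case, (16) gives $o_v\le\frac54K\eta+\frac12\eta\le2K\eta$. ∎

### E. Completion of the proof

Starting at $m$, divide time into consecutive phases. A phase of length $\Theta$ ends as soon as its sum of $\underline b_j$ reaches $\Theta$, so that sum is at most $\Theta+1$.

1. After a phase of length $\Theta_1$, (11) holds up to step $N$. By (13), $\pi^*(s)$ is then the unique minimizer of $Q_j(s,\cdot)$ for every $s\in\mathcal S^*$.
2. A second phase of length $\Theta_1$ contains a visit to $s_0$, by (12). From that visit on, $z_j=1$ implies $s_j\in\mathcal U$. This is trivial for SALMUT. For gated SALMUT it follows by induction on $j$, since an open gate means that only optimal actions were taken after the last visit to $s_0$.
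3. If $\tau^*(x_0)=\mathsf L+\frac12$, take a phase of length $\Theta_2$. By Case 2 of Lemma 4, acceptance afterwards has probability at least $\frac12$ at all states with $x=x_0$.
4. Take one more phase of length $\Theta_2$ for each $i=0,\dots,d$. Suppose that, from the start of phase $i$ up to step $N$, $o_j\le2K\eta<1$ at all states of $\mathcal S^*$ at $\pi^*$-distance less than $i$ from $s_0$. This is vacuous for $i=0$. Lemma 2(b) then verifies Case 1 of Lemma 4 for every state at distance $i$. So the same bound holds at those states from the end of the phase up to step $N$.

By (13), all phases end by step $n$. Thus $o_j(s)\le2K\eta$ for all $s\in\mathcal S^*$ and $j\in[n,N]$. On $\mathcal S^*$ we have $\varsigma=\operatorname{sgn}\Delta^*(s)$, so this is (5). The hard policy agrees with $\pi^*$ on $\mathcal S^*$ and is therefore optimal from $s_0$.

At temperature $T_j$, the probability of a wrong action at $s\in\mathcal S^*$ is at most
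$$o_j(s)\,e^{(\mathsf L+1/2)\varepsilon}\le4K\eta.\tag{17}$$
Apply (1) with $\pi=\pi^*$ and $\pi'=\pi_j$. The trajectory stays in $\mathcal S^*$, where each bracket is at most $2M\cdot4K\eta$ in absolute value. This proves (6). ∎

## Appendix B. Proof of Corollary 1

(a) The series $\sum_je^{-2\varepsilon^2/\bar b_j}$ converges, and every $m$ has an admissible $n$. Take $N=\infty$ in Theorem 1 and let $m\to\infty$. This gives $N^*<\infty$ almost surely.

For polynomial rates, $\underline b_j\ge\min\{c_1,c_2\}/(j+1)$. So $m=\lfloor tn\rfloor$ is admissible for a small fixed $t>0$ and all large $n$. With $\omega=\min\{\omega_1,\omega_2\}$, the failure probability is at most $36|\mathcal S|^2\sum_{j\ge m}e^{-2\varepsilon^2(j+1)^\omega}\le Ce^{-C'n^\omega}$.

(b) Choose $\omega'$ with $\max\{\omega_1,\omega_2\}<\omega'<1$. Take $T=T_n$, $N=n$ and $m=n-\lceil n^{\omega'}\rceil$. Then $T<T^*$ for large $n$, and $\varepsilon=n^{-o(1)}$. The sum $\sum_{j=m}^{n-1}\underline b_j$ grows like a positive power of $n$, while $|1/T_j-1/T_n|=O(n^{\omega'-1})$ on $[m,n]$.

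So Theorem 1 applies for large $n$, with failure probability $O\bigl(n\exp(-n^{\omega-o(1)})\bigr)$. By the Borel–Cantelli lemma, almost surely (5), (6) and (17) hold with $j=n$ and $T=T_n$ for all large $n$. This proves the claims about the hard policy and the cost.

For the gradient, (1) gives
$$\frac{\partial J_T}{\partial\tau(x)}=\mathbb E_\pi\sum_t\beta^t\mathbf 1\{x_t=x\}\bigl[Q_\pi(s_t,0)-Q_\pi(s_t,1)\bigr]\nabla f_T(\tau(x),\ell_t),$$
where $\pi$ is the soft policy. By (17), its trajectory has left $\mathcal S^*$ by time $t$ with probability at most $4K\eta t$. On $\mathcal S^*$ we have $\nabla f_T\le4K\eta/T$, and elsewhere $\nabla f_T\le1/T$. Hence
$$\|\nabla J_{T_n}(\tau_n)\|_1\le\frac{8KM\,e^{-1/(2T_n)}}{T_n(1-\beta)^2}\to0 .$$

(c) Apply Theorem 1 with $N=n$ and $m=n-\lceil1/(\varepsilon b)\rceil$. ∎

## Appendix C. Proof of Theorem 2

Lemmas 1, 2(a) and 3 use only the accessibility assumed here. Apply them with $d=|\mathcal S|$, $\phi=\sigma(-(\mathsf L+1)/T)$ and $N=\infty$. For each small $\varepsilon$, the probability of $\mathcal G$ tends to one as $m\to\infty$. So (11) eventually holds almost surely, and $Q_n\to Q^*$.

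Fix a state and write $f=f_T(\tau(x),\ell)$, $f^\circ=f_T(\tau^\circ(x),\ell)$ and $u=(\ell-\tau^\circ(x))/T$. We claim that
$$\sinh\Bigl(\frac{\tau(x)-\tau^\circ(x)}T\Bigr)f(1-f)=(f-f^\circ)+\sinh(u)\,(f-f^\circ)^2.\tag{18}$$
Since $f/(1-f)=e^{(\tau(x)-\ell)/T}$, the left side equals $\frac12[f^2e^u-(1-f)^2e^{-u}]$. This quadratic in $f$ has leading coefficient $\sinh u$. At $f^\circ=1/(1+e^u)$ it has value $0$ and derivative $1$. This proves (18).

Multiply (18) by $\Delta^*(s)$. The first term on the right becomes $G(s,\tau)-G(s,\tau^\circ)$, and the second is at least $-\chi(s)$.

Let $\Phi_n=\sum_x\cosh\bigl((\tau_n(x)-\tau^\circ(x))/T\bigr)$. This is positive and bounded, and projection onto $I$ does not increase it. Since $\nabla f_T=f(1-f)/T$, Taylor's theorem and (18) give a constant $C$ such that
$$G(s_n,\tau_n)-G(s_n,\tau^\circ)-\chi(s_n)\le\frac{T^2(\Phi_n-\Phi_{n+1})}{b^2_n}+C\bigl(\|Q_n-Q^*\|_\infty+b^2_n\bigr).$$
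The last term tends to zero. Because $1/b^2_n$ is nondecreasing, summation by parts gives
$$\sum_{n<N}\frac{\Phi_n-\Phi_{n+1}}{b^2_n}\le\frac{\sup_n\Phi_n}{b^2_{N-1}}=o(N).$$
This proves the first inequality. Under (A1), the choice $\tau^\circ=\tau^*$ gives $\chi=0$ and $G(s,\tau^*)\le\Delta_{\max}\sigma(-1/(2T))$ on $\mathcal S$. This proves (7). ∎

## Appendix D. Proof of Proposition 2

(a) Let $\eta=e^{-1/(2T)}$. Whatever the value of $\tau(x)$, the wrong action has probability at least $\sigma(-1/(2T))\ge\eta/2$ at one of the two states. On a shortest $\pi^*$-path to that state, take the first state $s$ at which the error probability is at least $\eta/2$.

At the earlier states the error probability is below $\frac12$. So the soft policy is in $s$ at some fixed time $t\le|\mathcal S|$ with probability at least $(\kappa_*/2)^{|\mathcal S|}$, where $\kappa_*$ is the smallest positive entry of $\kappa$. By (1),
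$$J_T(\tau)-V^*(s_0)\ge(\beta\kappa_*/2)^{|\mathcal S|}\Delta_{\min}\,\eta/2 .$$

(b) Choose $C\ge0$ so that the ratios of corresponding positive transition probabilities, including termination, are at least $e^{-C}$. The likelihood ratio of any history of $n$ steps is then at least $e^{-Cn}$. Let $F$ be the event that the output chooses the action at $s_0$ that is optimal in the second model. The two error probabilities sum to at least
$$\mathbb P_1(F)+\mathbb P_2(F^c)\ge\mathbb P_1(F)+e^{-Cn}\,\mathbb P_1(F^c)\ge e^{-Cn}.$$

(c) Let $\mathsf X=0$, $\mathsf L=1$ and $\zeta=0$, and let the next load be uniform under either action. Offloading at $\ell=0$ and accepting at $\ell=1$ cost $1$, and the other choices cost $0$. Then (A1) holds and $\Delta_{\max}=1$.

For $n\ge1$, the vector $\tau_n$ is determined before $s_n$ is drawn. The conditional mean of $G(s_n,\tau_n)$ at that point is $\frac12[\sigma(u+t)+\sigma(u-t)]$, where $u=-1/(2T)$ and $t=(\tau_n(0)-\frac12)/T$. Since $u<0$,
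$$\sigma(u+t)+\sigma(u-t)=1+\frac{\sinh u}{\cosh u+\cosh t}\ge2\sigma(u).$$
The strong law for bounded martingale differences now gives the reverse of (7). ∎
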